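\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hA}{\widehat{\boldsymbol{A}}}
\newcommand{\bT}{\mathsf{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\allowdisplaybreaks

\title{Limits of Graph Learning from Anonymous Social Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The beliefs exchanged during adaptive social learning reveal the combination matrix to an outside observer, with mean-square deviation $O(\mu)$ for step-size $\mu$. This guarantee presumes that the observer knows who holds which belief. We study how much of it survives when each round yields only an unordered list of beliefs. We consider $N\ge6$ agents, two hypotheses, and a common known signal model whose log-likelihood ratio has a density of bounded variation on a bounded interval. Suppose this density is bounded away from zero and each agent weights itself above any other agent by a fixed margin. Then the matrix can still be learned up to relabeling, and the minimax mean-square deviation after $T$ rounds decays as $T^{-(2+o(1))/N}$, where $o(1)$ vanishes as $N$ grows. If the density is instead smooth and positive inside the interval, the decay is no faster than $T^{-8/(N(N-2))}$. We also construct undirected networks of bounded degree for which a small constant error per agent takes $e^{\Omega(N)}$ anonymous rounds, against $O(\log N)$ labeled rounds.
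\end{abstract}

\section{Introduction}
Opinions formed over a network carry information about the network itself. In non-Bayesian social learning~\cite{jad,lal,asl}, agents repeatedly combine private evidence with the beliefs of their neighbors, so the weights they assign to one another shape the beliefs they publish. Shumovskaia, Ntemos, Vlaski and Sayed~\cite{ogl} used this fact to derive the Online Graph Learning (OGL) algorithm. Under a separation principle, it approaches the combination matrix at a linear rate $1-\Theta(\mu)$ and settles at a mean-square deviation (MSD) of $O(\mu)$; proofs appear in~\cite{expl}.

It is natural to ask how little the observer can know. The need for mean log-likelihood ratios was removed in~\cite{infl}, and diffusion networks with unobserved agents are treated in~\cite{partial}. In all these works, each observation comes with the name of its author. Missing names have been studied in shuffled regression~\cite{unl,pan}, where the responses are permuted but the features keep their identities. They have also been studied for interacting particles~\cite{weilu}, where the unknowns are potentials shared by all particles. To our knowledge, no rate or lower bound is available for learning a combination matrix when the names are erased in every round, as in a repeated anonymous poll.

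In this work, we study that problem for $N\ge6$ statistically identical agents and two hypotheses. The log-likelihood ratios are bounded and have a regular density (Assumptions~\ref{as:id} and~\ref{as:f}). We obtain the following results.
\begin{itemize}
\item If the density is bounded away from zero, matrices whose self-weights dominate by a fixed margin can be learned up to relabeling with MSD $O(T^{-2/N})$ after $T$ rounds (Theorem~\ref{th:up}).
\item No estimator has worst-case MSD of smaller order than $T^{-2/r_N}$, where $r_N=(1-o(1))N$ (Theorem~\ref{th:low}). The exponent $2/N$ is therefore asymptotically optimal, including its constant. For $N\ge10$, the $O(\mu)$ guarantee has no anonymous counterpart that is uniform over networks (Corollary~\ref{co:mu}).
\item For smooth densities, the exponent is at most $8/(N(N-2))$ (Theorem~\ref{th:smooth}).
\item Some connected undirected networks of degree at most $13$ take exponentially many rounds to learn to a small constant error per agent, whatever step-size the agents use (Theorem~\ref{th:sparse}).
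\end{itemize}
The lower bounds place no restriction on computation or memory. At $N=30$, the network size simulated in~\cite{ogl}, Theorems~\ref{th:low} and~\ref{th:smooth} give orders $T^{-1/7}$ and $T^{-1/105}$.

The proofs borrow several ideas. Our estimator uses extremal inner products over a group orbit, as in max filtering~\cite{maxf}. Moment matching over orbits, and hiding a phase in a single frequency, come from multi-reference alignment~\cite{mra}. Our layered example is inspired by N\'ydl's non-isomorphic graphs that agree on all subgraphs with a fixed fraction of the vertices~\cite{nydl,kw}. The sparse example uses Cai--F\"urer--Immerman graphs~\cite{cfi} in the robust form of~\cite{owwz,ad}, together with a decomposition like the privacy blanket of~\cite{blanket}. The main work here is to turn such combinatorial agreement into statistical agreement for a dependent process observed over an arbitrarily long horizon.

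Section~\ref{sec:model} presents the model. Section~\ref{sec:inv} develops the estimator, and Section~\ref{sec:low} proves the lower bounds.

\section{Social Learning Model}\label{sec:model}
Agents $k=1,\dots,N$ wish to identify a fixed true hypothesis $\theta^\star\in\{\theta_0,\theta_1\}$. At time $i\ge1$, agent $k$ receives a private signal $\bm\zeta_{k,i}$ and applies the adaptive social learning rule~\cite{asl} with step-size $\delta\in(0,1)$:
\begin{equation}\label{eq:asl}
\bm\psi_{k,i}(\theta)\propto L^\delta(\bm\zeta_{k,i}|\theta)\,\bm\mu_{k,i-1}^{1-\delta}(\theta),\qquad
\bm\mu_{k,i}(\theta)\propto\prod_{\ell}\bm\psi_{\ell,i}^{a_{\ell k}}(\theta).
\end{equation}
The combination matrix $A_\star=[a_{\ell k}]$ is left-stochastic, and its $k$-th column lists the weights used by agent $k$. Different signal models would act as partial names, so we take the agents to be alike.

\begin{Asm}[\bf Identical agents]\label{as:id}
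The initial beliefs are uniform. The signals are independent over agents and time, with common distribution $L(\cdot|\theta^\star)$.
\end{Asm}

\begin{Asm}[\bf Regular bounded likelihoods]\label{as:f}
There are constants $\lambda_-<0<\lambda_+$ such that
\begin{equation}
\bxi_{k,i}\triangleq\frac{1}{\lambda_+-\lambda_-}\left(\log\frac{L(\bm\zeta_{k,i}|\theta_0)}{L(\bm\zeta_{k,i}|\theta_1)}-\lambda_-\right)
\end{equation}
has a density $f$ that vanishes outside $[0,1]$, has total variation $V<\infty$ on $\mathbb R$, and is bounded away from zero on compact subsets of $(0,1)$.
\end{Asm}

Note that $V\ge2$. We call $f$ \emph{sharp-edged} if $\inf_{(0,1)}f>0$, and \emph{smooth} if $f\in C^\infty(\mathbb R)$. Two Gaussians with equal variances and different means, truncated to a common interval, give a sharp-edged density. Every $f$ allowed above arises from some model: take $\theta^\star=\theta_0$, $L(\zeta|\theta_0)=f(\zeta)$ and $L(\zeta|\theta_1)\propto \mathrm e^{-\zeta}f(\zeta)$.

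Both assumptions hold throughout. Our upper bounds need no connectivity. Every combination matrix in our lower bounds is strongly connected and has self-loops, so these examples satisfy the modeling Assumptions 1--4 of~\cite{ogl}.

\section{Anonymous Inverse Modeling Problem}\label{sec:inv}
\subsection{Problem Statement}
The observer knows $\delta$, $L$ and $\theta^\star$. At time $i$ it receives only
\begin{equation}
\mathcal D_i=\text{the numbers }\bm\psi_{1,i}(\theta_0),\dots,\bm\psi_{N,i}(\theta_0)\text{ in increasing order}.
\end{equation}
A \emph{relabeling} of $A$ is a matrix $P^\bT AP$, where $P$ is a permutation matrix. Relabeling does not affect the law of the data. We therefore use the pseudometrics
\begin{equation}
d(A,B)\triangleq\min_P\|A-P^\bT BP\|_{\rm F},\qquad d_2(A,B)\triangleq\min_{P,Q}\|A-PBQ\|_{\rm F},
\end{equation}
where $P,Q$ range over permutation matrices. For left-stochastic matrices, $d_2\le d\le\sqrt{2N}$. For $0<\eta\le1/2$, let $\cA_\eta$ be the set of left-stochastic matrices with $a_{kk}\ge a_{\ell k}+\eta$ for all $\ell\ne k$. The quantity of interest is the minimax MSD
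\begin{equation}
\mathcal R_T\triangleq\inf_{\hA}\sup_{A_\star\in\cA_\eta}\bE\, d^2(\hA,A_\star),
\end{equation}
where the infimum is over all estimators based on $\mathcal D_1,\dots,\mathcal D_T$. Unless stated otherwise, $c$ and $C$ denote positive constants that may depend on $N,\delta,f,\eta$, but not on $T$ or $A_\star$.

\subsection{Normalized Belief Ratios}
Let $\rho=1-\delta$, and let $\bx_i$ have entries
\begin{equation}
\bx_{k,i}\triangleq\frac{1}{\delta(\lambda_+-\lambda_-)}\left(\log\frac{\bm\psi_{k,i}(\theta_0)}{\bm\psi_{k,i}(\theta_1)}-\lambda_-\right),
\end{equation}
with $\bm\psi_{k,0}$ uniform. Since $A_\star^\bT\one=\one$, rule~(\ref{eq:asl}) becomes
\begin{equation}\label{eq:rec}
\bx_i=\rho A_\star^\bT\bx_{i-1}+\bxi_i.
\end{equation}
This Markov chain starts at a multiple of $\one$ and stays in $\cX=[0,1/\delta]^N$. Its transition density under a matrix $A$ is
\begin{equation}\label{eq:K}
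K_A(x,y)=\prod_{k}f\big(y_k-\rho[A^\bT x]_k\big).
\end{equation}
Observing $\mathcal D_i$ is the same as observing $\bx_i$ up to rearrangement.

Some restriction such as $\cA_\eta$ is needed for recovery in the distance $d$. On $\mathbb Z_6$, let $A$ and $B$ be the circulant matrices with weight $1/4$ at the offsets $\{0,1,3,5\}$ and $\{0,2,3,4\}$. Their graphs are $K_{3,3}$ and the triangular prism, with self-loops. If $S$ is the shift by three, then $B=SA=AS$. Hence, if $\bx_i$ follows~(\ref{eq:rec}) with $A$, then $S^i\bx_i$ follows it with $B$, and the data have the same law.

We will use the cube $\cC\triangleq\{x:\|x-\frac1{2\delta}\one\|_\infty\le\frac18\}\subset\cX$ and the constant $f_1\triangleq\inf_{[1/4,3/4]}f>0$.

\begin{Lem}[\bf Returns to the center]\label{le:small}
There are an integer $n_0$ and $p_0>0$ such that, for every left-stochastic $A$ and every starting point in $\cX$, the chain is in $\cC$ after $n_0$ steps with probability at least $p_0$. Moreover, $K_A(x,y)\ge f_1^N$ for all $x,y\in\cC$.
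\end{Lem}
\begin{proof}
We have $\bx_i-\frac1{2\delta}\one=\rho A^\bT(\bx_{i-1}-\frac1{2\delta}\one)+\bxi_i-\frac12\one$, and $A^\bT$ does not increase the maximum norm. Choose $n_0$ with $\rho^{n_0}/(2\delta)\le1/16$. With positive probability, all $Nn_0$ inputs are within $\delta/16$ of $1/2$, and then $\bx_{n_0}\in\cC$. For $x,y\in\cC$, every argument of $f$ in~(\ref{eq:K}) lies in $[1/4,3/4]$.
\end{proof}

For comparison, the usual argument for convex aggregation~\cite{jn} shows that $O(\log N)$ labeled rounds give any constant error per agent.

\begin{Lem}[\bf Labeled benchmark]\label{le:lab}
If $\bx_1,\dots,\bx_T$ are observed and $N,T\ge2$, some estimator satisfies $\frac1N\bE\|\hA-A_\star\|_{\rm F}^2\le C\sqrt{(\log N)/T}$ for every left-stochastic $A_\star$. Here $C$ depends only on $f$ and $\delta$.
\end{Lem}
\begin{proof}
Regress $\bx_{k,i}-\bE\bxi_{k,i}$ on $\rho\bx_{i-1}$, for $2\le i\le T$, by least squares over the simplex. The error $v$ in column $k$ has $\|v\|_1\le2$. Let $\Sigma$ be the time average of $\bx_{i-1}\bx_{i-1}^\bT$. Let $Z_1$ and $Z_2$ be the largest absolute entries of the time averages of
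\[
(\bxi_i-\bE\bxi_i)\bx_{i-1}^\bT\quad\text{and}\quad\bx_{i-1}\bx_{i-1}^\bT-\bE[\bx_{i-1}\bx_{i-1}^\bT\mid\bx_{i-2}].
\]
Optimality gives $\rho\,v^\bT\Sigma v\le4Z_1$, while~(\ref{eq:rec}) gives $v^\bT\Sigma v\ge\operatorname{Var}(\bxi_{1,1})\|v\|^2-4Z_2$. Both averages consist of martingale differences bounded by $\delta^{-2}$. Azuma's inequality and a union bound give $\bE(Z_1+Z_2)\le C\sqrt{(\log N)/T}$.
\end{proof}

\subsection{Algorithm Development}
For vectors $u,y$, a vector $w\in[0,1]^N$, and a matrix $B$, define
\begin{equation}
h(y,w)\triangleq\min_Q y^\bT Qw,\qquad g_B(u,w)\triangleq\min_{P,Q}u^\bT PBQw.
\end{equation}
These functions are unchanged when $y$ or $u$ is rearranged, so they can be evaluated on anonymous data. Since $\bxi_i\ge0$, recursion~(\ref{eq:rec}) implies
\begin{equation}\label{eq:env}
h(\bx_i,w)\ge\rho\,g_{A_\star}(\bx_{i-1},w).
\end{equation}
The estimator will fit this lower envelope. We first show that the envelope determines the matrix stably.

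\begin{Lem}[\bf Separation of envelopes]\label{le:sep}
There are cubes $U_1,\dots,U_J\subset\cC$ of positive volume, vectors $w_1,\dots,w_J\in[0,1]^N$, and $c_1\in(0,1]$ with the following property. For all left-stochastic $A,B$, there is an index $j$ such that
\begin{equation}
|g_A(u,w_j)-g_B(u,w_j)|\ge c_1d_2(A,B)\quad\text{for all }u\in U_j.
\end{equation}
\end{Lem}
\begin{proof}
Let $v(s)=(1,s,\dots,s^{N-1})^\bT$. For a nonzero matrix $\Delta$, the polynomial $v(s)^\bT\Delta\,v(s^N)$ is nonzero and has degree less than $N^2$. Fix $J=N^2(N!)^4$ distinct points $s_j\in(0,1)$, and put $v_j=v(s_j)$ and $w_j=v(s_j^N)$. For any list of $(N!)^4$ matrices of unit Frobenius norm, some $s_j$ is a root of none of the associated polynomials. By compactness, there is $c_0\in(0,1]$ such that every such list satisfies $\max_j\min_\Delta|v_j^\bT\Delta w_j|\ge c_0$. Define
\[
U_j=\Big\{\tfrac1{2\delta}\one+\tfrac1{16}v:\ \|v-v_j\|_\infty\le\tfrac{c_0}{2N}\Big\}\subset\cC.
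\]
Suppose $d_2(A,B)>0$, and consider the $(N!)^4$ matrices $\Delta=PAQ-P'BQ'$. Each has $\one^\bT\Delta=0$ and $\|\Delta\|_{\rm F}\ge d_2(A,B)$. Choose $j$ for the normalized list. Since $|(v-v_j)^\bT\Delta w_j|\le\frac{c_0}2\|\Delta\|_{\rm F}$, we get $|u^\bT\Delta w_j|\ge\frac{c_0}{32}d_2(A,B)$ for all $u\in U_j$ and all $\Delta$ in the list. At each $u$, the difference $g_A(u,w_j)-g_B(u,w_j)$ equals one of the numbers $u^\bT\Delta w_j$.
\end{proof}

Let $I_j$ be the set of times $1\le i\le T$ at which some rearrangement of $\bx_{i-1}$ lies in $U_j$. Given a closed class $\cA$ of left-stochastic matrices, set
\begin{equation}\label{eq:est}
S_j(B)\triangleq\min_{i\in I_j}\big[h(\bx_i,w_j)-\rho\,g_B(\bx_{i-1},w_j)\big],\qquad
\hA\in\arg\min_{B\in\cA}\max_j|S_j(B)|,
\end{equation}
with $S_j=0$ if $I_j$ is empty.

\begin{Thm}[\bf Anonymous recovery]\label{th:up}
Let $f$ be sharp-edged. For every $A_\star\in\cA$, estimator~(\ref{eq:est}) satisfies $\bE\,d_2^2(\hA,A_\star)\le CT^{-2/N}$. If $\cA=\cA_\eta$, the same holds for $d$, so that
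\begin{equation}
\mathcal R_T\le C\,T^{-2/N}.
\end{equation}
\end{Thm}
\begin{proof}
For $s\in(0,1]$, let $\Omega_s$ be the event that, for every $j$, the set $I_j$ is nonempty and $S_j(A_\star)\le Ns$. By~(\ref{eq:env}) we also have $S_j(A_\star)\ge0$. On $\Omega_s$, it follows that $|S_j(\hA)|\le Ns$ for all $j$.

Suppose $d_2(\hA,A_\star)>0$, and take $j$ from Lemma~\ref{le:sep}. The continuous function $g_{\hA}(\cdot,w_j)-g_{A_\star}(\cdot,w_j)$ does not vanish on $U_j$, so it has constant sign there. Replacing $A_\star$ by $\hA$ thus moves all terms of the minimum in~(\ref{eq:est}) in the same direction, each by at least $\rho c_1d_2(\hA,A_\star)$. Therefore,
\begin{equation}\label{eq:Z}
Z\triangleq\frac{\rho c_1}{2N}\,d_2(\hA,A_\star)\le s\quad\text{on }\Omega_s.
\end{equation}

Next we bound the probability of $\Omega_s$. Let $G_j\subset\cC$ consist of the rearrangements $u$ of points of $U_j$ for which $g_{A_\star}(u,w_j)=\min_Qu^\bT A_\star Qw_j$. Every point of $U_j$ has a rearrangement in $G_j$, so $\vol G_j\ge\vol U_j/N!$. If $\bx_{i-1}\in G_j$ and $\bxi_i\in[0,s]^N$, then $i\in I_j$ and $S_j(A_\star)\le Ns$. By Lemma~\ref{le:small}, whatever the past, this happens at the end of a stretch of $n_0+2$ rounds with probability at least
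\[
p_0\,f_1^N\vol(G_j)\,\big(s\inf\nolimits_{(0,1)}f\big)^N\ge cs^N.
\]
With $n=\lfloor T/(n_0+2)\rfloor$, relation~(\ref{eq:Z}) gives $\bP(Z>s)\le J\exp(-cns^N)$. Since $Z\le1$, integrating against $2s\,ds$ yields $\bE Z^2\le CT^{-2/N}$.

Finally, let $A,B\in\cA_\eta$. If $\|A-PBQ\|_{\rm F}<\eta/2$, each column of $PBQ$ has its strict maximum on the diagonal. These maxima sit at the ones of $PQ$, so $Q=P^\bT$. Thus $d=d_2$ whenever $d_2<\eta/2$, and in all cases $d\le(2\sqrt{2N}/\eta)\,d_2$.
\end{proof}

The proof waits for rounds in which all $N$ agents receive nearly extreme signals at once. We show next that no method has an appreciably better exponent.

\section{Lower Bounds}\label{sec:low}
Let $\TV_T(A,B)$ be the total variation distance between the laws of $(\mathcal D_1,\dots,\mathcal D_T)$ under $A$ and $B$. Le Cam's two-point bound~\cite{tsy} states that every estimator satisfies
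\begin{equation}\label{eq:lecam}
\max_{A_\star\in\{A,B\}}\bE\,d^2(\hA,A_\star)\ge\tfrac18\,d^2(A,B)\big(1-\TV_T(A,B)\big).
\end{equation}

\subsection{Comparing Two Networks}
For a left-stochastic matrix $E$ and $0<\epsilon\le1/7$, define
\begin{equation}
A(E)\triangleq(1-\epsilon)A_\circ+\epsilon E,\qquad A_\circ\triangleq\tfrac34I+\tfrac1{4N}\one\one^\bT.
\end{equation}
This matrix has positive entries and lies in $\cA_{1/2}$. Since $A_\circ$ is invariant under relabeling,
\begin{equation}\label{eq:scale}
d\big(A(E),A(E')\big)=\epsilon\,d(E,E').
\end{equation}

\begin{Lem}[\bf Agreement to order $r$]\label{le:tv}
Let $E_+,E_-$ be left-stochastic, and let $\bm E_+,\bm E_-$ be random relabelings of them, with any distributions. Suppose that either
\begin{itemize}
\item[(a)] for every set of fewer than $r$ indices, the corresponding columns have the same joint law in $\bm E_+$ and in $\bm E_-$; or
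\item[(b)] $f$ is smooth, and every polynomial of degree less than $r$ in the entries has the same mean for $\bm E_+$ and $\bm E_-$.
\end{itemize}
Then $\TV_T(A(E_+),A(E_-))\le CT\epsilon^r$, where $C$ depends only on $N,\delta,f,r$.
\end{Lem}
\begin{proof}
For a kernel on $\cX\times\cX$, write $\|K\|=\sup_x\int|K(x,y)|\,dy$. This norm is submultiplicative under composition. Fix $\epsilon$.

\emph{Step 1: expansion of the kernel.} We claim that there is a finite expansion
\begin{equation}
K_{A(E)}=\sum_{j\ge0}\epsilon^jK_{j,E},\qquad K_{0,E}=K_{A_\circ},\qquad\|K_{j,E}\|\le C,
\end{equation}
such that, for all points $y_0,\dots,y_n$ and all indices with $j_1+\dots+j_n<r$,
\begin{equation}\label{eq:match}
\bE\prod_{i=1}^nK_{j_i,\bm E_+}(y_{i-1},y_i)=\bE\prod_{i=1}^nK_{j_i,\bm E_-}(y_{i-1},y_i).
\end{equation}
The kernels may depend on $\epsilon$, but their number and the bound $C$ do not.

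Passing from $A_\circ$ to $A(E)$ translates the $k$-th factor of~(\ref{eq:K}) by $\epsilon t_k$, where $t_k=\rho[(E-A_\circ)^\bT x]_k$ and $|t_k|\le1/\delta$. In case (a), write this factor as $\varphi_k+\epsilon\chi_k$, where $\varphi_k$ is the factor for $A_\circ$. The inequality $\|f(\cdot-t)-f\|_1\le V|t|$ gives $\int|\chi_k|\,dy_k\le V/\delta$. Set
\[
K_{j,E}=\sum_{|S|=j}\ \prod_{k\in S}\chi_k\prod_{k\notin S}\varphi_k.
\]
The function $\chi_k$ depends on $E$ only through column $k$. Hence the product in~(\ref{eq:match}) is a sum of functions of fewer than $r$ columns each, which proves the claim. In case (b), use Taylor's formula in $\epsilon$, with remainder $\epsilon^rK_{r,E}$. All terms are bounded, because $f$ has bounded derivatives and $\cX$ is bounded. For $j<r$, the value $K_{j,E}(x,y)$ is a polynomial of degree at most $j$ in $E$, which again gives~(\ref{eq:match}).

\emph{Step 2: independent tours.} We use Nummelin splitting~\cite{num}. By Lemma~\ref{le:small}, every $K_A$ dominates $K^\flat(x,y)=f_1^N1_\cC(x)1_\cC(y)$. The chain can therefore be run as follows. From a state in $\cC$, with probability $\beta=(f_1/4)^N$, it \emph{restarts} at a uniform point of $\cC$. All other transitions are described by $K_A-K^\flat$. In any $n_0+1$ steps, a restart occurs with probability at least $p_0\beta$. The restarts cut the trajectory into independent finite tours. The initial law $\nu$ of a tour is either the point mass at $\bx_0$ or the uniform law on $\cC$. Both are invariant under permutations.

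For complex $z$ and a measurable set $F$ of finite paths, define
\begin{equation}\label{eq:tour}
R_{z,E}=\sum_{j\ge0}z^jK_{j,E}-K^\flat,\qquad
\Gamma_E(z)=\sum_{n\ge0}\int_{F_n}\beta\,1_\cC(y_n)\prod_{i=1}^nR_{z,E}(y_{i-1},y_i)\ \nu(dy_0)\,dy_1\cdots dy_n,
\end{equation}
where $F_n$ consists of the paths $(y_0,\dots,y_n)$ in $F$. Then $\Gamma_E(\epsilon)$ is the probability that the tour lies in $F$ under $A(E)$.

\emph{Step 3: a uniform disc of analyticity.} The nonnegative kernel $R_0=K_{A_\circ}-K^\flat$ has $\|R_0\|\le1$ and $\|R_0^{n_0+1}\|\le1-p_0\beta$. For $|z|\le z_0$, we have the pointwise bound
\[
|R_{z,E}|\le\bar R\triangleq R_0+\sum_{j\ge1}z_0^j|K_{j,E}|.
\]
Choose $z_0>0$, independently of $\epsilon$ and $E$, so small that $\|\bar R\|\le2$ and $\|\bar R^{n_0+1}\|\le1-p_0\beta/2$. Then $\sum_n\|\bar R^n\|\le C$. The series of polynomials in~(\ref{eq:tour}) converges uniformly, so $\Gamma_E$ is analytic and bounded by $C$ on $|z|<z_0$.

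By~(\ref{eq:match}), the function $D(z)=\bE\,\Gamma_{\bm E_+}(z)-\bE\,\Gamma_{\bm E_-}(z)$ vanishes to order $r$ at zero. Here we use that $K^\flat$ does not depend on $E$, so the argument for~(\ref{eq:match}) applies equally with $R_0$ in place of $K_{0,E}$. The Schwarz lemma gives $|D(\epsilon)|\le2C(\epsilon/z_0)^r$ for $\epsilon<z_0$. For larger $\epsilon$ this bound is trivial, since $|D(\epsilon)|\le1$.

\emph{Step 4: erasing the names.} Let $F$ depend only on the sorted states. Then $\Gamma_E(\epsilon)$ is unchanged by relabeling $E$, because $\nu$, $\cC$ and $A_\circ$ are invariant. Hence $D(\epsilon)=\Gamma_{E_+}(\epsilon)-\Gamma_{E_-}(\epsilon)$, and the two laws of a sorted tour are within $C\epsilon^r$ in total variation. The data up to time $T$ are a function of the first $T+1$ sorted tours, which are independent. Summing over these tours completes the proof.
\end{proof}

If $d(E_+,E_-)>0$, we may take $\epsilon=\min\{1/7,(2CT)^{-1/r}\}$ in Lemma~\ref{le:tv}. Then~(\ref{eq:lecam}) and~(\ref{eq:scale}) give
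\begin{equation}\label{eq:reduce}
\mathcal R_T\ge c\,T^{-2/r}.
\end{equation}

\subsection{Optimality of the Exponent}
We now need two matrices that cannot be told apart without reading almost all of their columns. For $N\ge6$, let
\begin{equation}
r_N\triangleq\max\big\{(m-1)H:\ m\ge2,\ H\ge1\text{ integers},\ m(H+1)+m!\le N\big\}.
\end{equation}

\begin{Lem}[\bf Hidden parity]\label{le:par}
There are $E_+,E_-$ with $d(E_+,E_-)>0$ that satisfy condition (a) of Lemma~\ref{le:tv} with $r=r_N$.
\end{Lem}
\begin{proof}
Take $m,H$ attaining $r_N$. For a sequence $\sigma=(\sigma_1,\dots,\sigma_H)$ of permutations of $\{1,\dots,m\}$, define $E(\sigma)$ as follows.
\begin{itemize}
\item There are layers $j=0,\dots,H$, with agents $(j,a)$ for $1\le a\le m$. For $j\ge1$, agent $(j,a)$ puts all its weight on $(j-1,\sigma_j(a))$.
\item For $j\in\{0,H\}$ and each \emph{even} permutation $\tau$, there is a \emph{judge} $[j,\tau]$. It puts weight $2\tau(a)/(m(m+1))$ on $(j,a)$. There are $m!$ judges in total.
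\item The agents of layer $0$, and any remaining agents, put all their weight on themselves.
\end{itemize}
Let $\sgn\sigma=\prod_j\sgn\sigma_j$. We show that $E(\sigma')$ is a relabeling of $E(\sigma)$ exactly when $\sgn\sigma'=\sgn\sigma$.

If the signs agree, put $\pi_0=\mathrm{id}$ and $\pi_j=(\sigma_j')^{-1}\pi_{j-1}\sigma_j$. Then $\pi_H$ is even. The relabeling $(j,a)\mapsto(j,\pi_j(a))$, $[j,\tau]\mapsto[j,\tau\pi_j^{-1}]$ carries $E(\sigma)$ to $E(\sigma')$.

Conversely, the sign can be read without names. The judges are the agents with more than one positive weight, and the judges of layer $0$ are those who listen to self-listening agents. Choose one judge of each kind. Each ranks its layer by weight. Following the unit weights for $H$ steps maps layer $H$ bijectively onto layer $0$. In terms of the two rankings, this bijection is $\tau\sigma_1\cdots\sigma_H(\tau')^{-1}$ with $\tau,\tau'$ even. Its sign is $\sgn\sigma$, whichever judges were chosen.

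Let $\bm E_\pm=E(\bm\sigma)$, with $\bm\sigma$ uniform among the sequences of sign $\pm1$. These are random relabelings of two matrices at positive distance. Let $S$ be a set of fewer than $(m-1)H$ agents. Some layer $j\ge1$ has two agents $(j,a)$ and $(j,a')$ outside $S$. Exchanging $\sigma_j(a)$ and $\sigma_j(a')$ is a bijection between the two sign classes, and it leaves the columns in $S$ unchanged. This proves (a).
\end{proof}

\begin{Thm}[\bf Minimax rate]\label{th:low}
For $N\ge6$ and every $f$ satisfying Assumption~\ref{as:f}, we have $\mathcal R_T\ge cT^{-2/r_N}$. In particular, if $f$ is sharp-edged, then for all $T\ge1$,
\begin{equation}
c\,T^{-2/r_N}\le\mathcal R_T\le C\,T^{-2/N},\qquad r_N=N\left(1-O\Big(\frac{\log\log N}{\log N}\Big)\right).
\end{equation}
Moreover, $r_N\ge\lfloor N/2\rfloor-2$ for every $N\ge6$.
\end{Thm}
\begin{proof}
Combine Lemma~\ref{le:par}, bound~(\ref{eq:reduce}) and Theorem~\ref{th:up}. The choice $m=2$ gives the last claim. For large $N$, take the largest $m$ with $m\cdot m!\le N$, so that $m\sim\log N/\log\log N$. Then $H=\lfloor(N-m!)/m\rfloor-1$ gives $N>r_N\ge N-2N/m-2m$.
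\end{proof}

We can restate this result in terms of the step-size of~\cite{ogl}.

\begin{Cor}[\bf Steady-state performance]\label{co:mu}
Let $N\ge10$. Suppose that, for all small $\mu$, an algorithm run on anonymous beliefs produces iterates with
\begin{equation}\label{eq:guar}
\bE\,d^2(\bm A_i,A_\star)\le C'(1-c'\mu)^i+\phi(\mu)
\end{equation}
for all $i$ and all strongly connected $A_\star\in\cA_\eta$, where $c',C'>0$ are fixed. Then $\phi(\mu)\ge c\,(\mu/\log(1/\mu))^{2/r_N}$ for small $\mu$, where $c$ may also depend on $c'$. In particular, $\phi(\mu)$ is not $O(\mu)$. If $f$ is sharp-edged, a guarantee of the form~(\ref{eq:guar}) holds with $\phi(\mu)=O(\mu^{2/N})$.
\end{Cor}
\begin{proof}
The matrices behind Theorem~\ref{th:low} are strongly connected. Apply its lower bound at time $i=\lceil\log(1/\mu)/(c'\mu)\rceil$. The transient term is then at most $C'\mu$, which is negligible because $r_N\ge3$. For the last claim, note that the proof of Theorem~\ref{th:up} works from any starting state in $\cX$. We may therefore apply~(\ref{eq:est}) to the latest $\lceil1/\mu\rceil$ transitions. Before that many are available, the transient term covers the trivial bound $d^2\le2N$.
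\end{proof}

\subsection{Smooth Likelihoods}
Theorem~\ref{th:up} uses the jump of $f$ at the edge of its support. Without the jump, its conclusion can fail for every $N\ge7$.

\begin{Thm}[\bf Smooth likelihoods]\label{th:smooth}
If $f$ is smooth and $N\ge6$, then $\mathcal R_T\ge c\,T^{-8/(N(N-2))}$.
\end{Thm}
\begin{proof}
Let $p=\lfloor(N-1)/2\rfloor$ and $q=p+1$, so that $p+q\le N$ and $pq\ge N(N-2)/4$. Index two disjoint groups of agents by $\mathbb Z_p$ and $\mathbb Z_q$. In the matrix $E(t)$, agent $b\in\mathbb Z_q$ gives agent $a\in\mathbb Z_p$ the weight
\[
\frac1p\left(1+\cos\Big(t+\frac{2\pi a}p+\frac{2\pi b}q\Big)\right).
\]
These weights sum to one over $a$. All other agents put their full weight on themselves.

Since $p$ and $q$ are coprime, rotating the two groups shifts $t$ by any multiple of $2\pi/(pq)$. A polynomial of degree less than $pq$ in the entries of $E(t)$ is a trigonometric polynomial in $t$ of degree less than $pq$. Its average over these $pq$ shifts is its constant term, which does not depend on $t$. Thus any two matrices $E(0),E(t)$ satisfy condition (b) of Lemma~\ref{le:tv} with $r=pq$. The family $E(t)$ is infinite, whereas $E(0)$ has finitely many relabelings. Hence $d(E(0),E(t))>0$ for some $t$, and~(\ref{eq:reduce}) applies.
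\end{proof}

\subsection{Sparse Networks}
The preceding bounds fix $N$ and compare dense matrices that approach each other as $T$ grows. The next one concerns sparse networks that differ on a constant fraction of their edges under every relabeling. Its constants depend on neither $N$ nor $\delta$.

\begin{Thm}[\bf Exponential observation time]\label{th:sparse}
There is an absolute constant $c>0$ such that the following holds for infinitely many $N$. For every $0<\epsilon\le1/(6000V)$, there are symmetric, strongly connected matrices $A,B\in\cA_{\epsilon/2}$, in which each agent has at most $13$ neighbors besides itself, such that
\begin{equation}
d^2(A,B)\ge c\,\epsilon^2N,\qquad\TV_T(A,B)\le NT\,(3000V\epsilon)^{cN}
\end{equation}
for all $T$ and all $\delta\in(0,1)$. Consequently, if $T\le2^{cN}/(2N)$, every estimator has $\frac1N\bE\,d^2(\hA,A_\star)\ge c\,\epsilon^2/16$ on one of the two networks.
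\end{Thm}
\begin{proof}
\emph{Step 1: parity equations.} Gallager~\cite{gal} proved that there are binary codes of arbitrarily large length $M$, whose parity-check matrices have three ones per column and six per row, with minimum distance greater than $\gamma M$. Here $\gamma>0$ is an absolute constant. Read the columns as the left-hand sides of $M$ equations over $\mathbb F_2$ in $M/2$ variables. Each equation has three variables, each variable occurs in six equations, and every set of at most $\gamma M$ equations is linearly independent.

We may assume that the incidence graph is connected. Indeed, each component has twice as many equations as variables, and hence more than $\gamma M$ equations, so we can replace the system by one component.

A Hamming ball of radius $M/10$ has at most $2^{0.47M}$ points, and there are $2^{M/2}$ assignments. So there is a right-hand side $b^*\in\mathbb F_2^M$ for which every assignment violates at least $M/10$ equations.

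\emph{Step 2: the networks.} Fix $b\in\{0,b^*\}$. Each variable $v$ gives a \emph{block} of two agents, $(v,0)$ and $(v,1)$. Each equation $e$ gives a block of four agents $(e,\alpha)$, one for each assignment $\alpha$ of its variables with sum $b_e$. Thus $N=5M$. We \emph{link} $(e,\alpha)$ to $(v,\alpha_v)$ for each variable $v$ of $e$. An equation agent has $3$ links, and a variable agent has $12$.

Let $E_b$ have weight $1/24$ on each link, with the remaining weight on the diagonal. Let $\Pi$ be the matrix that averages within blocks, and put
\[
A_b=(1-\epsilon)\Pi+\epsilon E_b,\qquad A=A_0,\quad B=A_{b^*}.
\]
These matrices are symmetric and strongly connected, with the stated degree. The diagonal of $E_b$ is at least $1/2$, so they lie in $\cA_{\epsilon/2}$.

\emph{Step 3: distance.} A pair of distinct agents is a link, lies in one block, or is unrelated. Its weight is respectively $\epsilon/24$, at least $(1-\epsilon)/4$, or zero. Let $\Phi$ be the maximum, over all sets of agents, of the number of links in the set minus $12$ times the number of same-block pairs in the set. This quantity is invariant under relabeling.

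Removing one member of a same-block pair never lowers the objective. The maximum is therefore attained with at most one agent per block. Extend the chosen variable agents to a full assignment. An equation can then contribute three links only if this assignment satisfies it. Hence $\Phi(A)=3M$ and $\Phi(B)\le3M-M/10$.

Changing the type of one pair changes $\Phi$ by at most $13$. Under any relabeling, at least $M/130$ pairs therefore have different types, and their weights differ by at least $\epsilon/24$. This proves the first bound.

\emph{Step 4: quiet and active updates.} The number of links from an agent to a given block depends only on the two blocks, and not on $b$. Thus, for $k$ in a block $\cB$,
\begin{equation}\label{eq:block}
\rho[A_bx]_k=m_\cB(\Pi x)+\rho\epsilon\,[E_b(x-\Pi x)]_k,
\end{equation}
where $m_\cB$ is a function of the block averages that depends on neither $k$ nor $b$. If $\|x-\Pi x\|_\infty\le2$, the last term is at most $2\epsilon$ in absolute value. The next values within a block then differ by at most $1+4\epsilon\le2$. By induction, $\|\bx_i-\Pi\bx_i\|_\infty\le2$ for all $i$, and we consider only such paths.

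Let $W(y)$ be the variation of $f$ on $[y-2\epsilon,y+2\epsilon]$, and let $\underline f=\max\{f-W,0\}$. Then $f(y-t)\ge\underline f(y)$ for $|t|\le2\epsilon$. Since $\int W=4\epsilon V$, we also have $\int\underline f\ge1-4\epsilon V$. By~(\ref{eq:block}), the conditional density of the next values in $\cB$ is the sum of the \emph{quiet} part
\begin{equation}\label{eq:quiet}
\prod_{k\in\cB}\underline f\big(y_k-m_\cB(\Pi x)\big)
\end{equation}
and a nonnegative \emph{active} part. The active part has mass $1-(\int\underline f)^{|\cB|}\le16V\epsilon$, which depends on neither $x$ nor $b$.

Call a pair $(\cB,i)$ a \emph{site}. Expanding the product over sites with $1\le i\le T$ writes the density of $(\bx_1,\dots,\bx_T)$ as $\sum_\omega F^b_\omega$, where $\omega$ is the set of sites that use the active part. Integrating backward in time shows that the masses of the $F_\omega^b$ do not depend on $b$. They describe a random set $\omega$ that contains each site independently with probability at most $16V\epsilon$.

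\emph{Step 5: small clusters reveal nothing.} The \emph{footprint} of $(\cB,i)$ consists of $(\cB,i)$, $(\cB,i-1)$, and the sites $(\cB',i-1)$ with $\cB'$ linked to $\cB$. The factor at a site depends only on the values in its footprint. Call two sites adjacent if their footprints meet, and call the connected components of $\omega$ \emph{clusters}. Distinct clusters have disjoint footprints.

Suppose every cluster has at most $\gamma M/6$ sites. The footprints of one cluster then involve at most $\gamma M$ equations. These are linearly independent, so some assignment $z$ satisfies them with right-hand side $b^*$. On the blocks involved, the maps
\begin{equation}\label{eq:gauge}
(v,a)\mapsto(v,a+z_v),\qquad(e,\alpha)\mapsto(e,\alpha+z|_e)
\end{equation}
are bijections from the blocks of $A$ to those of $B$, and they preserve all weights among these blocks. Use~(\ref{eq:gauge}) at every site in the footprints of the cluster, with a separate $z$ for each cluster. At all other sites, use arbitrary bijections between corresponding blocks.

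This change of variables carries each active factor of $F^0_\omega$ to the corresponding factor of $F^{b^*}_\omega$. It also preserves $\bx_0$ and each quiet factor, since~(\ref{eq:quiet}) is invariant under separate rearrangements of $x$ and $y$ within blocks. It only permutes coordinates within each round. Hence $F^0_\omega$ and $F^{b^*}_\omega$ induce the same measure on the anonymous data.

\emph{Step 6: large clusters are rare.} By Step 5, $\TV_T(A,B)$ is at most the probability that $\omega$ contains a connected set of $s=\lfloor\gamma M/6\rfloor+1$ sites. Each footprint has at most $8$ sites, and each site lies in at most $8$ footprints. The adjacency graph thus has degree at most $64$. In a graph of degree at most $D$, a vertex lies in at most $(\mathrm eD)^s$ connected sets of size $s$; see, e.g.,~\cite{bckl}. Therefore,
\[
\TV_T(A,B)\le NT\,(64\mathrm e\cdot16V\epsilon)^s\le NT\,(3000V\epsilon)^{\gamma N/30}.
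\]
The last claim of the theorem follows from~(\ref{eq:lecam}).
\end{proof}

For fixed $f$, $\delta$ and $\epsilon$, Lemma~\ref{le:lab} reaches this accuracy on the same networks after $O(\log N)$ labeled rounds. When $f$ is sharp-edged, Theorem~\ref{th:up} shows that the anonymous observer also succeeds eventually.

\section{Conclusions}
We examined how far graph learning from social interactions extends when beliefs carry no names. For identical agents with sharp-edged likelihoods and dominant self-weights, the network remains learnable up to relabeling. The best worst-case MSD is then $T^{-(2+o(1))/N}$, and a uniform steady-state guarantee of $O(\mu)$ must be replaced by $\mu^{(2+o(1))/N}$. Smooth likelihoods reduce the exponent to $O(1/N^2)$, and some sparse networks require exponential observation time even at constant accuracy.

Our lower bounds concern worst-case networks and log-likelihood ratios with a density. Typical random graphs and discrete signals remain open. So do the exact exponent for each fixed $N$ and a matching upper bound in the smooth case.

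\end{document}
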